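\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\dfn}{\mathrel{\dot{=}}}
\newcommand{\st}{\ ; \ }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\del}{\partial}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
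\DeclareMathOperator{\sgn}{sgn}

\title[Periodic tracking on Lie groups: the optimal rate]{Periodic trajectory tracking on compact Lie groups: the optimal rate under bounded gain and overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that every periodic trajectory of a bracket-generating, left-invariant driftless system on a compact connected Lie group can be tracked, stably and from an open set of initial errors of full measure, by a smooth time-varying feedback of arbitrarily small gain. The error decays exponentially if the trajectory is regular. Otherwise it is $O(t^{-1/\kappa})$, where $\kappa \geq 1$ is the length of a derived flag attached to the trajectory, and no control law with bounded gain and bounded overshoot has a better worst-case order. The feedback attaining this order is not periodic. We also construct periodic feedbacks, with a possibly slower polynomial rate, and show by an example that their period cannot always be that of the trajectory.
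\end{abstract}

\maketitle

\section{Introduction}

Let $\cv{x}_r$ be a $T$-periodic trajectory of a bracket-generating, left-invariant driftless system on a compact connected Lie group $G$. The periodic trajectory tracking problem asks for trajectories $\cv{x}$ whose error $\cv{z} = \cv{x} \cdot \cv{x}_r^{-1}$ tends to the identity $e$. Since the system is controllable, the substance of the question is to produce them by feedback. Ara\'ujo~\cite[Theorem~4.6]{araujo} does so, without a rate, under three restrictions: $G$ is semisimple, $\cv{x}_r$ is \emph{regular} (the linearization along it is controllable), and the initial error is small. With a different feedback we remove the first two restrictions, replace the third by the exclusion of a closed null set, and determine how fast the error can decay.

The rate depends on an integer $\kappa \geq 0$, the \emph{depth} of $\cv{x}_r$ (Definition~\ref{def:depth}), which vanishes exactly for regular trajectories. Write $|z|$ for the distance from $z$ to $e$, and let $\Omega$ be the complement of the cut locus of $e$. For $\kappa \geq 1$ our main result, Theorem~\ref{thm:main}, gives a smooth feedback, with Lipschitz constant in the state (its \emph{gain}) as small as we wish, such that
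\begin{equation} \label{eq:intro}
  |\cv{z}(t)| \leq C \min \big\{ |\cv{z}(t_0)|, \ (t - t_0)^{-1/\kappa} \big\}, \quad t > t_0,
\end{equation}
uniformly for $t_0 \in \R$ and $\cv{z}(t_0)$ in compact subsets of $\Omega$. Theorem~\ref{thm:lower} is the converse. If a control law has bounded gain and \emph{bounded overshoot}, meaning $|\cv{z}(t)| \leq C|\cv{z}(t_0)|$, then~\eqref{eq:intro} is reversed, up to a constant, for the worst initial error in each small ball. Without any assumption on the overshoot, our feedback still has the least possible worst-case order of $\int |\cv{z}|^{\kappa + 1} \dd t$ among controls of bounded gain. For $\kappa = 0$ we obtain exponential decay on $\Omega$.

Besides~\cite{araujo}, the closest work is that of Silveira, Pereira da Silva and Rouchon~\cite{spr09, spr14}. In~\cite{spr14} they track suitable regular trajectories in $\mathrm{U}(n)$ exponentially, from every error not having $-1$ as an eigenvalue. Our case $\kappa = 0$ extends this to all compact connected groups, and the main novelty lies in the case $\kappa \geq 1$. Arbitrary references can be followed up to a prescribed nonzero tolerance by transverse functions~\cite{ms03}. For constant references, smooth periodic stabilizers go back to Coron~\cite{coron92} and Pomet~\cite{pomet}; see~\cite{zg25} for a recent design in step two. M'Closkey and Murray studied the algebraic rates of particular smooth laws~\cite{mm93} and proved that Lipschitz feedback cannot make such an equilibrium of an underactuated system exponentially stable~\cite{mm97}. The faster laws of~\cite{mm97, mps99, ghz26} use controls that are not Lipschitz at the target. To our knowledge the optimal order~\eqref{eq:intro} is new even for constant references.

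In Section~\ref{sec:problem} we set up the problem and define the depth $\kappa$ and the \emph{step} $s$ of a trajectory. Section~\ref{sec:open} contains two tools on open-loop controls. In Section~\ref{sec:periodic} they yield periodic feedbacks which, for $s \geq 2$, satisfy~\eqref{eq:intro} with $\kappa$ replaced by $2\lfloor s/2 \rfloor$ (smooth feedback) or by $s - 1$ (Lipschitz feedback). As $s$ can be as large as $2^\kappa$, this is in general far from~\eqref{eq:intro}. In Section~\ref{sec:main} we reach~\eqref{eq:intro} by letting each scale of the error run on its own time scale. The resulting feedback is periodic only outside each neighborhood of $e$, and we do not know whether a periodic one can attain~\eqref{eq:intro} when $s > \kappa + 1$. Section~\ref{sec:necessary} contains the lower bounds, and a trajectory that no $T$-periodic feedback stabilizes.

Background on invariant systems can be found in~\cite{jurdjevic}, and on time-varying feedback in~\cite{coron07}. Standard facts are recalled in footnotes.

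\section{The periodic trajectory tracking problem} \label{sec:problem}

Throughout, $G$ is a compact connected Lie group of dimension $n \geq 1$, and $X_1, \ldots, X_m$ are left-invariant vector fields that generate its Lie algebra $\g$. We fix a smooth $T$-periodic trajectory $(\cv{x}_r, u^r)$ of
\begin{equation} \label{eq:sys}
  \cv{x}' = \sum_{k = 1}^m u_k X_k(\cv{x}).
\end{equation}
We also fix a bi-invariant Riemannian metric\footnote{Then $\dist(xy, x'y') \leq \dist(x,x') + \dist(y,y')$ and inversion is an isometry. Hence, for $G$-valued maps of a parameter, $\|\del(gh)\| \leq \|\del g\| + \|\del h\|$ and $\|\del (g^{-1})\| = \|\del g\|$. Also $|\exp A| = |A|$ for small $A \in \g$.} on $G$, put $|z| \dfn \dist(z,e)$, and use matrix notation for translations of tangent vectors. The letters $C, c$ denote positive constants that may change from line to line.

As in~\cite[Proposition~2.3]{araujo}, the substitution $\cv{x} = \cv{z} \cdot \cv{x}_r$, $u = u^r + v$ turns~\eqref{eq:sys} into
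\begin{equation} \label{eq:err}
  \cv{z}^{-1} \cv{z}' = \sum_{k = 1}^m v_k Y_k(t), \qquad Y_k(t) \dfn \Ad(\cv{x}_r(t)) X_k.
\end{equation}

\begin{Def}
A \emph{feedback of gain at most $L$} is a continuous map $v: \R \times G \to \R^m$ such that, for each $t$, the map $v(t, \cdot)$ is $L$-Lipschitz and vanishes at $e$. Its \emph{solutions} are those of~\eqref{eq:err} with control $v(t, \cv{z}(t))$.
\end{Def}

The law used in~\cite{araujo} is a smooth $T$-periodic feedback in this sense. If a solution of a smooth feedback tends to $e$, then $\cv{z} \cdot \cv{x}_r$ is a smooth trajectory of~\eqref{eq:sys} that tracks $\cv{x}_r$.

\begin{Def} \label{def:depth}
Let $\cV_0 = \cL_1 \dfn \Span \{ Y_k(t) \st t \in \R, \ 1 \leq k \leq m \}$ and
\[
  \cV_{j + 1} \dfn \cV_j + [\cV_j, \cV_j], \qquad \cL_{i + 1} \dfn [\cL_1, \cL_i].
\]
The \emph{depth} of $\cv{x}_r$ is the least $\kappa$ with $\cV_\kappa = \g$. Its \emph{step} is the least $s$ with $\cL_1 + \cdots + \cL_s = \g$.
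\end{Def}

Both are finite because $Y_1(0), \ldots, Y_m(0)$ generate $\g$, and $\kappa + 1 \leq s \leq 2^\kappa$. The trajectory is regular in the sense of~\cite[Definition~4.1]{araujo} exactly when $\kappa = 0$, that is, when $s = 1$.

\begin{Rem}
Every depth occurs for a nonconstant trajectory. In $\mathrm{SO}(d)$, $d \geq 3$, let $E_{ab}$ be the elementary skew-symmetric matrices, $X_k = E_{k, k+1}$ for $1 \leq k < d$, and $\cv{x}_r(t) = \exp(tX_1)$. Then $\cV_0$ is spanned by the $X_k$ and $E_{13}$, which we regard as the edges of a graph on $\{1, \ldots, d\}$ of diameter $d - 2$. The space $\cV_j$ (resp.~$\cL_1 + \cdots + \cL_i$) is spanned by the $E_{ab}$ with $a,b$ at distance at most $2^j$ (resp.~$i$). So $s = d - 2$ and $\kappa = \lceil \log_2 (d - 2) \rceil$.
\end{Rem}

We call \emph{cell} an open neighborhood of $e$ diffeomorphic to $\R^n$. The complement of the cut locus of $e$ is a dense cell of full measure.\footnote{The cut locus is closed and null, and $\exp$ identifies its complement with a star-shaped open subset of $\g$. Such sets are diffeomorphic to $\R^n$.} Our results hold on an arbitrary cell. No feedback can satisfy~\eqref{eq:intro} on all of $G$, since its flow would deform $G$ into a small ball and $G$ is not contractible (cf.~\cite{bb00}).

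\section{Some results on open-loop controls} \label{sec:open}

A \emph{move} of \emph{duration} $\tau \in \{T, 2T, \ldots\}$ is a function $u \in C_c^\infty((0,\tau); \R^m)$. Let $\gamma_u$ be the solution of~\eqref{eq:err} with $v = u$ and $\gamma_u(0) = e$, and put $E(u) \dfn \gamma_u(\tau)$. By left-invariance and periodicity, the concatenation $u * u'$ of two moves satisfies $E(u * u') = E(u) E(u')$. The Magnus expansion~\cite{magnus} gives, for every $M$,
\begin{equation} \label{eq:magnus}
  \log E(au) = \sum_{i = 1}^M a^i H_i(u) + O(a^{M + 1}) \quad \text{as } a \to 0,
\end{equation}
where $H_1(u) = \int \sum_k u_k Y_k \, \dd t$ and $H_i(u)$ is an iterated integral of brackets of length $i$ in $\sum_k u_k Y_k$. In particular $H_i(u) \in \cL_i$.

System~\eqref{eq:err} is not reversible in time, so a move cannot simply be undone. The next lemma makes up for this. It adapts an argument familiar from subsemigroups of nilpotent Lie groups.

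\begin{Lem} \label{lem:jets}
Given $M \geq 1$ and $A_i \in \cL_i$ for $1 \leq i \leq M$, there is a move $u$ with $H_i(u) = A_i$ for all $i \leq M$. If $M = 1$ its duration can be taken to be $T$.
\end{Lem}

\begin{proof}
A linear functional that annihilates $H_1(u)$ for all moves of duration $T$ annihilates every $Y_k(t)$. This settles $M = 1$. Let $M \geq 2$, assume the result for $M - 1$, and set
\[
  \mathcal{K} \dfn \{ H_M(u) \st H_i(u) = 0 \text{ for all } i < M \} \subset \cL_M.
\]
Concatenation and scaling show that $\mathcal{K}$ is a convex cone. Given $X \in \cL_1$ and $Y \in \cL_{M - 1}$, the inductive hypothesis provides moves $u_\pm, w_\pm$ with
\[
  \log E(a u_\pm) = \pm aX + O(a^M), \qquad \log E(a w_\pm) = \pm a^{M - 1} Y + O(a^M).
\]
Let $B$ be the sum of the values of $H_M$ on these four moves. Let $u$ consist of $k$ copies of $u_+$, followed by $k$ copies of $w_+$, $k$ of $u_-$ and $k$ of $w_-$. Modulo $O(a^{M + 1})$, terms of order $a^M$ commute with all the factors, so the Baker--Campbell--Hausdorff formula gives
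\[
  \log E(au) = a^M \big( k^2 [X,Y] + kB \big) + O(a^{M + 1}).
\]
Thus $[X,Y] + B/k \in \mathcal{K}$ for every $k \geq 1$. The brackets $[X,Y]$ form a symmetric set spanning $\cL_M$, so $\mathcal{K}$ is dense in $\cL_M$, and being convex it equals $\cL_M$. Finally, take a move $u$ with $H_i(u) = A_i$ for $i < M$ and append a move representing $A_M - H_M(u) \in \mathcal{K}$.
\end{proof}

A family of moves indexed by the initial state defines a feedback as long as the curves it produces do not cross. This idea is taken from Coron's work (see~\cite[Chapter~11]{coron07}). On a group it has a simple quantitative form.

\begin{Lem} \label{lem:convert}
Let $u: \R \times G \to \R^m$ be continuous, with compact support in $(0,\tau) \times G$, such that each $u(\cdot, y)$ is a move and $u(\cdot, e) = 0$. Put $\gamma(t,y) \dfn \gamma_{u(\cdot,y)}(t)$. Suppose that, for every $t$, the map $u(t,\cdot)$ is $(L/2)$-Lipschitz and $\gamma(t, \cdot)$ is $(1/2)$-Lipschitz. Then $\Phi_t(y) \dfn y \cdot \gamma(t,y)$ is a homeomorphism of $G$, and
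\[
  v(t,z) \dfn u(t, \Phi_t^{-1}(z))
\]
is a feedback of gain at most $L$, smooth if $u$ is, whose solutions are the curves $t \mapsto \Phi_t(y)$. Moreover $\frac12 |y| \leq |\Phi_t(y)| \leq \frac32 |y|$. If $u$ vanishes on $\R \times F$ for some $F \subset G$, then so does $v$, and $\Phi_t$ preserves $G \setminus F$.
\end{Lem}

\begin{proof}
We have $\Phi_t(y) = z$ exactly when $y$ is the fixed point of the contraction $y \mapsto z \cdot \gamma(t,y)^{-1}$. So $\Phi_t$ is bijective and its inverse is continuous in $(t,z)$. From
\[
  \dist(y,y') \leq \dist(\Phi_t(y), \Phi_t(y')) + \tfrac12 \dist(y,y')
\]
we see that $\Phi_t^{-1}$ is $2$-Lipschitz. If $u$ is smooth, this also shows that $\dd \Phi_t$ is invertible, so $\Phi_t^{-1}(z)$ is smooth in $(t,z)$. By left-invariance, $\Phi_t(y)$ solves~\eqref{eq:err} with control $u(t,y) = v(t, \Phi_t(y))$. The last claims hold because $|\gamma(t,y)| \leq |y|/2$ and $\Phi_t$ fixes each point of $F$.
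\end{proof}

We refer to $\Phi_t$ as the \emph{flow} of $v$.

\section{Periodic feedbacks} \label{sec:periodic}

From now on $\Omega$ is a fixed cell. In place of the adjoint character used in~\cite{araujo} we take a Lyapunov function adapted to $\Omega$.

\begin{Lem} \label{lem:U}
There is a smooth $U: G \to [0,\infty)$ such that $U(z) = |z|^2$ near $e$, $U > 0$ and $\dd U \neq 0$ on $\Omega \setminus \{e\}$, and $G \setminus \Omega$ is the set where $U$ attains its maximum.
\end{Lem}

\begin{proof}
By the disc theorem\footnote{Two embeddings of a closed $n$-disc in $\R^n$ with the same orientation differ by a diffeomorphism of $\R^n$~\cite[Chapter~8]{hirsch}.} there is a diffeomorphism $\psi: \Omega \to \g$ equal to $\log$ near $e$. Choose smooth functions $f_j$ on $[0,\infty)$, $j \geq 0$, that vanish on $[0,j]$, have positive derivative on $(j, j+2)$ and are constant on $[j + 2, \infty)$, with $f_0(x) = x$ near $0$. Each $f_j(|\psi|^2)$ is constant outside a compact subset of $\Omega$, so it extends smoothly to $G$. Take $U \dfn \sum_j c_j f_j(|\psi|^2)$, where $c_0 = 1$ and the $c_j > 0$ decrease fast enough for convergence in $C^\infty(G)$. The claims follow because $\sum_j c_j f_j$ has positive derivative.
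\end{proof}

Put $\rho \dfn \sqrt{U}$, so that $c|z| \leq \rho(z) \leq C|z|$ on $G$. The sets $\{\rho \leq R\}$ with $R < \max \rho$ are compact subsets of $\Omega$, and every compact subset of $\Omega$ lies in one of them. On each of them $|\dd U| \geq c \rho$.

\begin{Prop} \label{prop:outer}
Let $p = 2\lfloor s/2 \rfloor + 1$, let $L > 0$ and let $\chi: G \to [0,1]$ be smooth. There is a smooth feedback of gain at most $L$, obtained from Lemma~\ref{lem:convert} with $F = \{ \chi \, \dd U = 0 \}$, such that
\begin{equation} \label{eq:decrease}
  U(\Phi_\tau(y)) \leq U(y) - c \, \chi(y)^p \, |\dd U_y|^{p + 1}, \quad y \in G.
\end{equation}
If $s = 1$ we can take $\tau = T$. If smoothness is not required we can take $p = s$.
\end{Prop}

\begin{proof}
Choose a basis $Z_1, \ldots, Z_n$ of $\g$, each element of which lies in some $\cL_i$ with $i \leq s$. We build a family of moves $u(\cdot, \xi)$ of common duration $\tau$, for small $\xi \in \R^n$, with $u(\cdot, 0) = 0$ and
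\begin{equation} \label{eq:family}
  \log E(u(\cdot, \xi)) = \sum_j \sgn(\xi_j) |\xi_j|^{p_j} Z_j + O\Big( \sum_j |\xi_j|^{p_j + 1} \Big), \qquad 1 \leq p_j \leq p.
\end{equation}
If $s = 1$, take $\sum_j \xi_j u_j$, where $u_j$ has duration $T$ and $H_1(u_j) = Z_j$. Otherwise we concatenate $n$ pieces, one for each $j$, given by Lemma~\ref{lem:jets}. Let $Z_j \in \cL_i$.

If $i$ is odd, take $u_+$ with $\log E(au_+) = a^i Z_j + O(a^{i + 1})$, use the piece $\xi_j u_+$, and put $p_j = i$. If $i$ is even, take $u_\pm$ with $\log E(au_\pm) = \pm a^i Z_j / i + O(a^{i + 2})$ and use
\[
  \big( (\xi_j + \xi_j^2) u_+ \big) * ( \xi_j u_- ).
\]
The logarithm of its endpoint is $\xi_j^{i + 1} Z_j + O(\xi_j^{i + 2})$, and we put $p_j = i + 1$. In the Lipschitz version we use instead $(i^{1/i} \xi_j^+ u_+) * (i^{1/i} \xi_j^- u_-)$, where $\xi_j^\pm = \max\{\pm \xi_j, 0\}$, and put $p_j = i$. In all cases~\eqref{eq:family} follows, since the cross terms are $O(\sum_j |\xi_j|^{2p_j})$.

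Now substitute $\xi_j(y) \dfn -\delta \chi(y) (Z_j U)(y)$. The resulting control and curve are $C\delta$-Lipschitz in $y$, so Lemma~\ref{lem:convert} applies for small $\delta > 0$. By~\eqref{eq:family} and Taylor's formula,
\[
  U(\Phi_\tau(y)) \leq U(y) - \sum_j |\xi_j|^{p_j} \big( |Z_j U(y)| - C |\xi_j| \big) \leq U(y) - \frac12 \sum_j |\xi_j|^p |Z_j U(y)|
\]
once $C\delta \leq 1/2$ and $|\xi_j| \leq 1$. This is~\eqref{eq:decrease}.
\end{proof}

\begin{Thm} \label{thm:periodic}
For every cell $\Omega$ and every $L > 0$ there is a smooth feedback of gain at most $L$, periodic in $t$ with period a multiple of $T$, with the following property. For each compact $K \subset \Omega$ there are $C, c > 0$ such that, whenever $\cv{z}(t_0) \in K$ and $t > t_0$,
\begin{align*}
  |\cv{z}(t)| &\leq C |\cv{z}(t_0)| \, \mathrm{e}^{-c(t - t_0)} && \text{if } s = 1, \\
  |\cv{z}(t)| &\leq C \min \big\{ |\cv{z}(t_0)|, \ (t - t_0)^{-1/q} \big\} && \text{if } s \geq 2, \text{ where } q = 2 \lfloor s/2 \rfloor.
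\end{align*}
For $s = 1$ the period is $T$. If smoothness is not required we can take $q = s - 1$.
\end{Thm}

\begin{proof}
Extend $\tau$-periodically the feedback of Proposition~\ref{prop:outer} with $\chi = 1$, and put $q = p - 1$. Within one period $|\cv{z}|$ changes by a factor of at most $3$. Let $t_1$ be the first multiple of $\tau$ with $t_1 \geq t_0$. The flow preserves $\Omega$, so $\cv{z}(t_1)$ lies in the compact subset $\bigcup_{0 \leq \sigma \leq \tau} \Phi_\tau \Phi_\sigma^{-1}(K)$ of $\Omega$. By~\eqref{eq:decrease}, the numbers $U_k \dfn U(\cv{z}(t_1 + k\tau))$ satisfy $U_{k + 1} \leq U_k - c U_k^{1 + q/2}$. If $q = 0$ they decay geometrically. If $q > 0$ they are non-increasing, and $U_{k + 1}^{-q/2} \geq U_k^{-q/2} + cq/2$ as long as they are nonzero, so $U_k \leq Ck^{-2/q}$.
\end{proof}

\section{Non-regular trajectories} \label{sec:main}

In this section $\kappa \geq 1$. When the error has size $1/N$, a feedback of bounded gain uses controls of size $O(1/N)$, and the feedbacks above may need of the order of $N^{s - 1}$ periods, or more, to halve it. We shall do it in $O(N^\kappa)$ periods. The reason is that a commutator of two displacements of size $1/N$, repeated $N$ times, again has size $1/N$ and can enter a new commutator. To obtain a feedback we must also control the dependence of these long products on parameters.

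Let $Q \dfn [0,1] \times \{ \xi \in \g \st |\xi| \leq 1 \}$, with points $\omega = (b,\xi)$, and let $\del$ denote the differential in $\omega$. Fix a basis $\cB$ of $\cV_0$ and put $w \dfn 2^\kappa$. A \emph{letter} is a pair $(f,Z)$, where $Z \in \cB$ and $f$ is a real polynomial in $\omega$ divisible by $b$. Its value at scale $N$ is $\exp(f(\omega) Z / N)$, and its inverse is $(-f,Z)$. A \emph{word} is a finite sequence of letters. If their values are $g_1, \ldots, g_\ell$, its \emph{partial products} are $h_l \dfn g_1 \cdots g_l$ for $0 \leq l \leq \ell$. All estimates below are uniform on $Q$.

\begin{Lem} \label{lem:words}
For all large integers $N$ there is a word of length $\ell = O(N^\kappa)$, with letters in a finite set independent of $N$, such that
\[
  \max_l \|\del h_l\| = O(1/N), \qquad \log h_\ell = b^w \xi / N + O(b^w / N^2).
\]
\end{Lem}

\begin{proof}
Define sets of bracket monomials by $\cB_0 \dfn \cB$ and $\cB_{j + 1} \dfn \cB_j \cup \{ [Z',Z''] \st Z', Z'' \in \cB_j \}$. Then $\cB_j$ spans $\cV_j$ and its monomials have degree at most $2^j$. We claim that for $Z \in \cB_j$ of degree $\nu$ and any polynomial $f$ there are words of length $O(N^j)$, with letters in a finite set independent of $N$, such that
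\begin{equation} \label{eq:claim}
  \max_l \|\del h_l\| = O(1/N), \qquad \log h_\ell = b^\nu f Z / N + O(b^\nu |f| / N^2).
\end{equation}
For $j = 0$ take the single letter $(bf, Z)$. Suppose the claim holds for $j$, and let $Z = [Z',Z'']$ with $Z', Z'' \in \cB_j$ of degrees $\nu', \nu''$. Take the words given for $(Z',f)$ and $(Z'',1)$, and let $\exp A'$ and $\exp A''$ be their products. Then
\[
  A' = O(b^{\nu'} |f| / N), \qquad A'' = O(b^{\nu''}/N), \qquad \|\del A'\| + \|\del A''\| = O(1/N).
\]
The map $B(A',A'') \dfn \log ( \exp A' \exp A'' \exp(-A') \exp(-A'') )$ is smooth near the origin, vanishes when either argument does, and has quadratic part $[A',A'']$. Hence
\[
  B = [A',A''] + O\big( |A'| |A''| (|A'| + |A''|) \big), \qquad \dd B = O(|A'| + |A''|).
\]
As a function of $\omega$ it therefore satisfies
\[
  B = b^\nu f Z / N^2 + O(b^\nu |f| / N^3), \qquad \|\del B\| = O(1/N^2).
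\]
Form the commutator of the two words and repeat it $N$ times. The new word has length $O(N^{j + 1})$ and product $\exp(NB)$, as required. Each of its partial products is $\exp(iB)$, with $0 \leq i \leq N$, times at most five partial products of the two old words or their inverses. Each of these factors has differential $O(1/N)$, and~\eqref{eq:claim} follows.

Now choose a basis $Z_1, \ldots, Z_n$ of $\g$ in $\cB_\kappa$, with degrees $\nu_i \leq w$, and write $\xi = \sum_i \xi_i Z_i$. The concatenation of the $n$ words given for $(Z_i, b^{w - \nu_i} \xi_i)$ has the stated properties.
\end{proof}

\begin{Lem} \label{lem:moves}
For all large integers $N$ there is a smooth family $u_N(\cdot, \omega)$, $\omega \in Q$, of moves with a common duration $\tau = O(N^\kappa)$ and supports in a common compact subset of $(0,\tau)$, such that $u_N = 0$ when $b = 0$ and, writing $\gamma_N(t,\omega) \dfn \gamma_{u_N(\cdot,\omega)}(t)$,
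\[
  \sup_t \big( \|\del u_N\| + \|\del \gamma_N\| \big) = O(1/N), \qquad \dist \big( \gamma_N(\tau,\omega), \exp(b^w \xi / N) \big) = O(b^w/N^2).
\]
\end{Lem}

\begin{proof}
Let $M \dfn w + 2\kappa$. For each $Z \in \cB$, Lemma~\ref{lem:jets} gives a move $u_Z$ with $\log E(a u_Z) = aZ + O(a^{M + 1})$. The remainder is smooth in $a$, so its derivative is $O(a^M)$. In the word of Lemma~\ref{lem:words}, replace each letter $(f,Z)$ by the move $(f(\omega)/N) u_Z$, and let $u_N$ be the concatenation. The assertions on $\tau$ and $u_N$ are clear.

Let $\tilde{g}_i$ be the endpoint of the $i$-th move and $\tilde{h}_l \dfn \tilde{g}_1 \cdots \tilde{g}_l$. Since $f = O(b)$,
\[
  \dist(\tilde{g}_i, g_i) = O\big( (b/N)^{M + 1} \big), \qquad (\del \tilde{g}_i) \tilde{g}_i^{-1} = (\del g_i) g_i^{-1} + O(N^{-M-1}).
\]
Summing the first estimate gives $\dist(\tilde{h}_l, h_l) = O(b^{M + 1} N^{\kappa - M - 1}) = O(b^w / N^2)$, which proves the assertion on the endpoint. Next, compare the identity
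\[
  (\del h_l) h_l^{-1} = \sum_{i \leq l} \Ad(h_{i - 1}) \big( (\del g_i) g_i^{-1} \big)
\]
with its counterpart for $\tilde{h}_l$. There are $O(N^\kappa)$ terms, and corresponding terms differ by $O(N^{\kappa - M - 1})$. Hence $\|\del \tilde{h}_l\| \leq \|\del h_l\| + O(N^{2\kappa - M - 1}) = O(1/N)$. At any intermediate time, $\gamma_N$ is some $\tilde{h}_l$ times a point on the curve of a single move $(f/N) u_Z$, and that point has differential $O(1/N)$.
\end{proof}

\begin{Prop} \label{prop:annulus}
Given $L > 0$, there are $\theta \in (0,1)$ and $C > 0$ such that the following holds for all large integers $N$. Let $\epsilon = 1/N$ and $\cA = \{ \epsilon/2 < |z| < 8\epsilon \}$. There is a smooth feedback of gain at most $L$, compactly supported in $(0,\tau) \times \cA$ for some multiple $\tau \leq CN^\kappa$ of $T$, whose flow preserves $\cA$ and satisfies
\[
  |\Phi_\tau(y)| \leq |y| \quad \text{for all } y, \qquad |\Phi_\tau(y)| \leq (1 - \theta) |y| \quad \text{if } \epsilon \leq |y| \leq 4\epsilon.
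\]
\end{Prop}

\begin{proof}
Take $\chi \in C_c^\infty((1/2,8); [0,1])$ equal to $1$ on $[1,4]$, and $0 < \delta \leq 1/8$. For $y \in \cA$ put
\[
  \omega(y) = (b,\xi) \dfn \big( \delta \chi(N|y|), \ -\delta N \log y \big) \in Q, \qquad u(t,y) \dfn u_N(t, \omega(y)).
\]
Since $b = 0$ near the boundary of $\cA$, extending $u$ by zero gives a smooth family. We have $\|\dd \omega\| \leq C \delta N$, so by Lemma~\ref{lem:moves} both the control and the curve are $C\delta$-Lipschitz in $y$, with $C$ independent of $N$ and $\delta$. Fix $\delta$ so small that Lemma~\ref{lem:convert} applies.

For $y \in \cA$, the point $\Phi_\tau(y)$ is within $Cb^w/N^2$ of $y \cdot \exp(b^w \xi/N) = \exp((1 - \delta b^w) \log y)$. As $|y| > 1/(2N)$, for $N \geq 4C/\delta$ we get
\[
  |\Phi_\tau(y)| \leq (1 - \delta b^w) |y| + Cb^w/N^2 \leq (1 - \delta b^w / 2) |y|.
\]
The result follows with $\theta = \delta^{w + 1}/2$.
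\end{proof}

It remains to run these feedbacks at all scales, each often enough, without letting overlapping annuli interfere.

\begin{Thm} \label{thm:main}
Suppose that $\cv{x}_r$ has depth $\kappa \geq 1$. For every cell $\Omega$ and every $L > 0$ there is a smooth feedback of gain at most $L$ with the following property. For each compact $K \subset \Omega$ there is $C > 0$ such that, whenever $\cv{z}(t_0) \in K$,
\begin{equation} \label{eq:main}
  |\cv{z}(t)| \leq C \min \big\{ |\cv{z}(t_0)|, \ (t - t_0)^{-1/\kappa} \big\} \quad \text{for } t > t_0, \qquad \int_{t_0}^\infty |\cv{z}|^{\kappa + 1} \dd t \leq C |\cv{z}(t_0)|.
\end{equation}
Outside each neighborhood of $e$ the feedback is periodic in $t$, with a period depending on the neighborhood.
\end{Thm}

\begin{proof}
\emph{Construction.} Let $N_*$ be a large integer and $\epsilon_k \dfn 4^{-k}/N_*$ for $k \geq 0$. We may assume that $4\epsilon_0 < \max \rho$ and that $\rho(z) = |z|$ whenever either side is at most $4\epsilon_0$. For $k \geq 1$, let $v^k$ and $\cA_k$ be given by Proposition~\ref{prop:annulus} with $\epsilon = \epsilon_k$. Let $\cA_0 \dfn \{ \rho > \epsilon_0/2 \}$, and let $v^0$ be the smooth feedback of Proposition~\ref{prop:outer}, with $\chi$ supported in $\cA_0$ and equal to $1$ on $\{\rho \geq \epsilon_0\}$. Then
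\[
  \cA_k \cap \cA_l = \emptyset \quad \text{if } |k - l| \geq 2.
\]
For a suitable multiple $\tau_0$ of $T$, each $v^k$ is supported in $(0,\tau_k) \times \cA_k$, where $\tau_k \dfn 4^{\kappa k} \tau_0$. Its flow preserves $\cA_k$, and its time-$\tau_k$ map $P_k$ satisfies $\rho \circ P_k \leq \rho$.

Call \emph{windows of level $k$} the intervals $[\tau_k, 2\tau_k] + 4j\tau_{k + 1}$, $j \in \Z$, and run $v^k$ in each of them:
\[
  v(t,z) \dfn \sum_{k \geq 0} \sum_{j \in \Z} v^k(t - \tau_k - 4j\tau_{k + 1}, z).
\]
All the shifts are multiples of $T$. No window of level $k$ meets $(-\tau_k, \tau_k)$, so the sum is locally finite and $v$ is smooth. Modulo $4\tau_{k + 1}$, the windows of levels $k$ and $k + 1$ reduce to the disjoint intervals $[\tau_k, 2\tau_k]$ and $[\tau_{k + 1}, 2\tau_{k + 1}]$. Thus windows of consecutive levels are disjoint. At each time, therefore, the nonzero terms have disjoint supports in $G$, and $v$ has gain at most $L$. Outside a neighborhood of $e$ only finitely many levels contribute, which gives the periodicity.

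\emph{Overshoot.} Fix a solution $\cv{z}$. During a window of level $k$, the feedback $v$ coincides on $\cA_k$ with a time shift of $v^k$. So if $\cv{z}$ is in $\cA_k$ at some instant of that window, it is there throughout, and its final value is the image under $P_k$ of its initial value. In that case we call the window an \emph{episode}. Distinct episodes are disjoint: otherwise their levels would differ by at least $2$ and $\cv{z}$ would lie in two disjoint sets. Outside the episodes $\cv{z}' = 0$.

Call a time \emph{quiet} if it is not interior to an episode. Then $\rho \circ \cv{z}$ is non-increasing on the set of quiet times. Within an episode it changes by a factor of at most $\Lambda \dfn \max\{16, 2\max \rho / \epsilon_0\}$. Hence
\begin{equation} \label{eq:overshoot}
  \rho(\cv{z}(t)) \leq \Lambda^2 \rho(\cv{z}(t')) \quad \text{for all } t \geq t'.
\end{equation}

\emph{Decay.} Let $\cv{z}(t_0) \in K$ and let $t_1$ be the first quiet time with $t_1 \geq t_0$. The point $\cv{z}(t_1)$ lies in $K$, in $\{\rho \leq 2\epsilon_0\}$, or in $\bigcup_{0 \leq \sigma \leq \tau_0} P_0 \Phi_\sigma^{-1}(K)$, where $\Phi$ is the flow of $v^0$. These are compact subsets of $\Omega$. So $\rho(\cv{z}(t_1)) \leq \epsilon_{-1}$ for a number $\epsilon_{-1} \in (\epsilon_0, \max \rho)$ depending only on $K$. Put
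\[
  D_k \dfn \{ \epsilon_k \leq \rho \leq \epsilon_{k - 1} \} \subset \cA_k, \quad k \geq 0.
\]
By Propositions~\ref{prop:outer} and~\ref{prop:annulus} there is $\theta \in (0,1)$, depending on $K$ but not on $k$, with $\rho \circ P_k \leq (1 - \theta) \rho$ on $D_k$. Choose an integer $J$ with $(1 - \theta)^J \epsilon_{k - 1} < \epsilon_k$ for all $k \geq 0$.

We claim that if $t$ is quiet and $\rho(\cv{z}(t)) \leq \epsilon_{k - 1}$, then $\rho \circ \cv{z} \leq \epsilon_k$ at some quiet time of $I \dfn [t, t + 4(J + 1)\tau_{k + 1}]$. Suppose not, so that $\cv{z}$ is in $D_k$ at all quiet times of $I$. The interval $I$ contains $J$ windows of level $k$. Let $a$ be the left endpoint of one of them. If $a$ were interior to an episode, that episode would begin at a quiet time in $[t,a)$, when $\cv{z}$ is in $D_k \subset \cA_k$. Its level would then be $k - 1$, $k$ or $k + 1$, but no window of these levels has $a$ in its interior. So $a$ is quiet and $\cv{z}(a) \in D_k$. Each of the $J$ windows is therefore an episode that multiplies $\rho \circ \cv{z}$ by at most $1 - \theta$. This contradicts the choice of $J$ and proves the claim.

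Since the $\tau_k$ grow geometrically, iterating the claim gives $C_1$, depending on $K$, such that $\rho \circ \cv{z} \leq \epsilon_k$ at some time in $[t_1, t_1 + C_1 \tau_k]$. Either $t_1 \leq t_0 + \tau_k$, or $t_0$ lies in an episode of level greater than $k$, and then $\rho(\cv{z}(t_0)) < 8\epsilon_{k + 1} = 2\epsilon_k$. In both cases~\eqref{eq:overshoot} gives
\[
  \rho(\cv{z}(t)) \leq 2 \Lambda^2 \epsilon_k \quad \text{for } t - t_0 \geq (C_1 + 1) \tau_k, \ k \geq 0.
\]
As $\tau_k = \tau_0 (\epsilon_0/\epsilon_k)^\kappa$ and $\rho$ is bounded, we conclude that $\rho(\cv{z}(t)) \leq C(t - t_0)^{-1/\kappa}$ for all $t > t_0$. With~\eqref{eq:overshoot} this is the first estimate in~\eqref{eq:main}. The second follows from $\int_0^\infty \min\{r, t^{-1/\kappa}\}^{\kappa + 1} \dd t = (\kappa + 1) r$.
\end{proof}

The theorem bounds the first derivatives of $v$ in $z$ uniformly in time. No such bound is claimed for the higher ones.

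\section{Rates and periods: necessary conditions} \label{sec:necessary}

The lower bounds come from a coordinate function that the control can change only slowly.

\begin{Lem} \label{lem:phi}
Suppose $\kappa \geq 1$. There are $\varphi \in C^\infty(G)$ and a unit vector $Z \in \g$ such that $\varphi(\exp(rZ)) = r$ for small $r$ and
\[
  |(X\varphi)(z)| \leq C |X| \, |z|^\kappa, \quad X \in \cV_0, \ z \in G.
\]
\end{Lem}

\begin{proof}
Put $\cV_{-1} \dfn 0$ and let $\mathcal{W}_j$ be the orthogonal complement of $\cV_{j - 1}$ in $\cV_j$. Near $e$ we use the coordinates
\[
  z = \exp(A_\kappa) \cdots \exp(A_1) \exp(A_0), \qquad A_j \in \mathcal{W}_j.
\]
Fix $z$ near $e$ and a unit vector $X \in \cV_0$, and put $r \dfn |z|$, so that $A_j = O(r)$. Primes denote derivatives at $t = 0$ along $z \cdot \exp(tX)$. Let $z_j \dfn \exp(A_\kappa) \cdots \exp(A_j)$ and $\zeta_j \dfn z_j^{-1} z_j'$. Then $\zeta_0 = X$ and
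\[
  \zeta_j = \sum_{i \geq j} A_i' + O\Big( r \sum_{i \geq j} |A_i'| \Big).
\]
The $A_i'$ with $i \geq j$ are orthogonal to each other and to $\cV_{j - 1}$. So for small $r$,
\begin{equation} \label{eq:orth}
  |A_j'| + |\zeta_j| \leq C \dist(\zeta_j, \cV_{j - 1}).
\end{equation}
We show by induction on $j \leq \kappa$ that
\begin{equation} \label{eq:flag}
  \dist(\zeta_j, \cV_{i - 1}) = O(r^i) \quad \text{for } j \leq i \leq \kappa.
\end{equation}
This is clear for $j = 0$. Assume it for some $j < \kappa$. Call a vector \emph{$j$-small} if it is a sum $\sum_{i = j}^\kappa \eta_i$ with $\eta_i \in \cV_i$ and $\eta_i = O(r^i)$. By~\eqref{eq:orth} and~\eqref{eq:flag}, both $\zeta_j$ and $A_j'$ are $j$-small. For $i \geq j$, the map $\ad A_j$ sends $\cV_i$ into $\cV_{i + 1}$ and has norm $O(r)$. Hence any fixed entire function of $\ad A_j$ preserves $j$-smallness, the terms of degree at least $\kappa$ adding up to $O(r^\kappa)$. Differentiating $z_j = z_{j + 1} \exp(A_j)$ gives
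\[
  \zeta_{j + 1} = \mathrm{e}^{\ad A_j} \zeta_j - \frac{\mathrm{e}^{\ad A_j} - 1}{\ad A_j} A_j'.
\]
So $\zeta_{j + 1}$ is $j$-small, which implies~\eqref{eq:flag} for $j + 1$.

Taking $j = \kappa$ in~\eqref{eq:orth} and~\eqref{eq:flag} we get $A_\kappa' = O(r^\kappa)$. Choose a unit vector $Z \in \mathcal{W}_\kappa$, and let $\varphi$ be $\langle A_\kappa, Z \rangle$ times a cutoff equal to $1$ near $e$. Away from $e$ the required bound holds by compactness.
\end{proof}

Below, a \emph{control law} is any rule that assigns a locally integrable control on $[t_0,\infty)$ to each initial state near $e$. This covers discontinuous, sampled and dynamic feedbacks, as well as open-loop strategies.

\begin{Thm} \label{thm:lower}
Suppose that $\cv{x}_r$ has depth $\kappa \geq 1$. There are $c_0, r_0 > 0$ and a unit vector $Z \in \g$ such that every solution of~\eqref{eq:err} with $\cv{z}(t_0) = \exp(rZ)$, $0 < r \leq r_0$, satisfies
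\begin{equation} \label{eq:lower}
  c_0 r \leq |\cv{z}(t)| + \int_{t_0}^t |v| \, |\cv{z}|^\kappa, \quad t \geq t_0.
\end{equation}
Consequently:
\begin{enumerate}
\item If $|v| \leq L|\cv{z}|$ along such a solution, then $\int_{t_0}^\infty |\cv{z}|^{\kappa + 1} \dd t \geq c_0 r / L$.
\item If all solutions of a control law satisfy $|v(t)| \leq L|\cv{z}(t)|$ and $|\cv{z}(t)| \leq C_1 |\cv{z}(t_0)|$, then there is $c > 0$ such that, for all small $r > 0$ and all $t > t_0$,
\[
  \sup_{|\cv{z}(t_0)| \leq r} |\cv{z}(t)| \geq c \min \big\{ r, \ (t - t_0)^{-1/\kappa} \big\}.
\]
\item Let $\mu$ be non-decreasing with $\mu(0^+) = 0$. No control law with $|v| \leq \mu(|\cv{z}|)$ achieves $|\cv{z}(t)| \leq C|\cv{z}(t_0)| \, \mathrm{e}^{-c(t - t_0)}$ for all initial states near $e$.
\end{enumerate}
\end{Thm}

\begin{proof}
By Lemma~\ref{lem:phi}, $|(\varphi \circ \cv{z})'| \leq C|v| \, |\cv{z}|^\kappa$ and $|\varphi(z)| \leq C|z|$. Integration gives~\eqref{eq:lower}.

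For (1), if the integral is finite then $|\cv{z}(t)| \to 0$ along some sequence $t \to \infty$, and we pass to the limit in~\eqref{eq:lower}. For (2), define $c_1 > 0$ by $L C_1^{\kappa + 1} c_1^\kappa = c_0/2$ and start at $\exp(r'Z)$, where $r' \dfn \min\{r, c_1 (t - t_0)^{-1/\kappa}\}$. The integral in~\eqref{eq:lower} is at most $L (C_1 r')^{\kappa + 1} (t - t_0) \leq c_0 r'/2$, so $|\cv{z}(t)| \geq c_0 r'/2$. For (3), letting $t \to \infty$ in~\eqref{eq:lower} would give $c_0 r \leq \mu(Cr) (Cr)^\kappa / (c\kappa) = o(r)$ as $r \to 0$, which is absurd.
\end{proof}

Items (1) and (2) show that both estimates in~\eqref{eq:main} are sharp up to constants. By item (3) and Theorem~\ref{thm:periodic}, a periodic trajectory can be made exponentially stable by feedback if and only if it is regular. The Lipschitz periodic feedback of Theorem~\ref{thm:periodic} has the optimal order whenever $s = \kappa + 1 \geq 2$, in particular for all trajectories of depth one.

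We close with two limitations of periodic feedbacks. Both rest on a version for period maps of the condition of Brockett~\cite{brockett} and Krasnosel'ski\u{\i}--Zabre\u{\i}ko~\cite{kz}.

\begin{Lem} \label{lem:onto}
Suppose that a feedback has period $\tau \in \{T, 2T, \ldots\}$ and makes $e$ asymptotically stable. Let $P$ be the map $\cv{z}(0) \mapsto \cv{z}(\tau)$. Then the image of every neighborhood of $e$ under $y \mapsto y^{-1} \cdot P(y)$ is a neighborhood of $e$.
\end{Lem}

\begin{proof}
Work in exponential coordinates. By asymptotic stability there are arbitrarily small balls $S_0 \subset S_1 \subset S_2$ centered at $e$, with $S_1$ open and the others closed, and an integer $k$, such that $P^j(\overline{S_1})$ lies in the interior of $S_2$ for all $j \geq 0$ and in the interior of $S_0$ for $j \geq k$. For $g$ near $e$, the inclusions with $j < 2k$ persist for the map $y \mapsto P(y) \cdot g^{-1}$. By Horn's theorem\footnote{Let $S_0 \subset S_1 \subset S_2$ be nonempty convex subsets of a Banach space, with $S_0, S_2$ compact and $S_1$ open in $S_2$. A continuous map $f$ from $S_2$ to that space, with $f^j(S_1) \subset S_2$ for $1 \leq j < k$ and $f^j(S_1) \subset S_0$ for $k \leq j < 2k$, has a fixed point in $S_0$~\cite[Theorem~6]{horn}.} this map has a fixed point $y \in S_0$, and then $y^{-1} \cdot P(y) = g$.
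\end{proof}

\begin{Rem}
For $s \geq 2$, the exponent $s - 1$ in Theorem~\ref{thm:periodic} cannot be lowered by a Lyapunov argument of the kind used there. Suppose that $P$ is the period map of a feedback whose period is a multiple of $T$, and that $\varrho \circ P \leq \varrho - c\varrho^{1 + q}$ near $e$ for a Lipschitz function $\varrho$ comparable to $|\cdot|$. Let $Z$ be a unit vector orthogonal to $\cL_1 + \cdots + \cL_{s - 1}$. By Lemma~\ref{lem:onto} there are $y \neq e$ arbitrarily close to $e$ with $y^{-1} \cdot P(y) = \exp(\sigma Z)$ for a small $\sigma$. The control along the solution from $y$ is $O(|y|)$, so the Magnus expansion gives $\sigma = O(|y|^s)$. Then $c|y|^{1 + q} \leq C|y|^s$, which forces $q \geq s - 1$.
\end{Rem}

In~\cite{araujo} the feedback has the same period as the reference. For non-regular references this may be impossible. Our example is a ball rolling through one full turn along a closed straight line on a flat torus, and the obstruction is a form of the rigidity studied by Bryant and Hsu~\cite{bh93}. Let $e_1, e_2, e_3$ be the basis of $\mathfrak{so}(3)$ with $[e_1,e_2] = e_3$ and its cyclic permutations, and let
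\[
  G = \mathrm{SO}(3) \times (\R/2\pi\Z)^2, \qquad X_1 = (e_3,1,0), \quad X_2 = (e_1,0,1), \qquad \cv{x}_r(t) = \exp(tX_1).
\]
The fields $X_1, X_2$ generate $\g$, and $\cv{x}_r$ has period $T = 2\pi$ and depth one.

\begin{Prop}
In this example no $T$-periodic feedback makes $e$ asymptotically stable, although a smooth feedback whose period is a multiple of $T$ does.
\end{Prop}

\begin{proof}
The second claim follows from Theorem~\ref{thm:periodic}. Suppose the first is false. By Lemma~\ref{lem:onto} and left-invariance, there are arbitrarily small $\sigma > 0$ and continuous controls $(u_1,u_2)$, arbitrarily close to $(1,0)$ on $[0,2\pi]$, that steer~\eqref{eq:sys} from $e$ to $(\exp(\sigma e_3),0,0)$ in time $2\pi$. Let $R(t)$ be the rotation component of this trajectory and $h(t) \dfn \int_0^t u_2$. The torus components close up, so $\int_0^{2\pi} u_1 = 2\pi$ and $h(2\pi) = 0$. The curve $S \dfn R \exp(-h e_1)$ joins the identity to $\exp(\sigma e_3)$, and
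\[
  S^{-1} S' = u_1 \Ad(\exp(h e_1)) e_3.
\]
As $u_1 > 0$, it has length $2\pi$ in the metric for which the $e_i$ are orthonormal.

Lift $S$ to the unit sphere $\mathrm{SU}(2) \subset \mathbb{C}^2$, in such a way that $\exp(te_3)$ lifts to $(\mathrm{e}^{it/2},0)$. The lift $(\lambda_1, \lambda_2)$ has length $\pi$ and is uniformly close to $(\mathrm{e}^{it/2},0)$. It joins $(1,0)$ to $(\mathrm{e}^{i\alpha},0)$, where $\alpha = \pi + \sigma/2$. The continuous argument of $\lambda_1$ goes from $0$ to $\alpha$, so at some time it equals $\alpha/2 \in (\pi/2, \pi)$. At that time the real inner product of the lift with each of its two endpoints is $|\lambda_1| \cos(\alpha/2) < 0$. The lift is then at distance greater than $\pi/2$ from both endpoints, so its length exceeds $\pi$, a contradiction.
\end{proof}

\end{document}
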